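# AN ε-ACTIVE BARRIER FUNCTION METHOD WITH OPTIMAL GRADIENT COUNT FOR HIGH-DIMENSIONAL MINIMAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A randomized version of the Higgins–Polak ε-active barrier function method for semi-infinite minimax problems is constructed. If the component functions and their gradients are continuous, then in every run all accumulation points are stationary. Suppose also that the cost is bounded below, the gradients are Lipschitz in the design variable, and the functions are Lipschitz in an index ranging over an interval. Then the method finds a δ-stationary point, with probability at least 14/15, using $O(\delta^{-14/5})$ component gradients and as many evaluations of all the function values. The best earlier dimension-free gradient count known to us is $O(\delta^{-4})$. We prove that in sufficiently high dimension no randomized algorithm improves our gradient count by more than a constant factor. We also find the optimal count for $d$-dimensional index sets and for finite minimax problems with sufficiently many functions.

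## KEY WORDS

Semi-infinite minimax problems, barrier functions, ε-active methods, gradient evaluations, randomized algorithms, lower bounds.

## 1. INTRODUCTION

In many design problems, gradients cost much more than function values. Active set strategies respond by differentiating only those functions which nearly attain the maximum. Higgins and Polak [Hig.1] built such a strategy into the barrier method of [Pol.2] for the problem

$$\min_{x\in\mathbb R^n}\psi(x),\qquad \psi(x)\triangleq\max_{t\in[0,1]}\phi(x,t).\tag{1.1}$$

Their main result, Theorem 3.4, states that accumulation points are stationary, provided that $\phi$ and $\nabla_x\phi$ are continuous and $\phi(x,\cdot)$ is Lipschitz, locally uniformly in $x$. The saving in gradients is observed experimentally. In this paper we determine how large a saving is possible in the worst case.

Following [Hig.1], we count two operations separately. A *sweep* at $x$ returns the function $\phi(x,\cdot)$. A *gradient evaluation* returns one vector $\nabla_x\phi(x,t)$. For linear functions, this is the one-sided oracle of [Kor.1]. For smooth nonconvex functions and accuracy δ, the following dimension-free bounds are known.

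- The subgradient method uses one gradient at a maximizer per step. When gradients are bounded, it needs $O(\delta^{-4})$ steps [Dav.1, Jin.1]. This rate is optimal for general Lipschitz weakly convex functions [Li.1, Liu.1].
- Linearization methods need $O(\delta^{-2})$ iterations [Dru.1], each using all the gradients. This gives $O(l\delta^{-2})$ gradients for $l$ functions. For (1.1), on a grid of spacing $\delta^2$, it again gives $O(\delta^{-4})$.
- Saddle point methods need about $\delta^{-3}$ calls for finite maxima [The.1], a rate which is optimal for general smooth concave inner problems [Pan.1]. Fewer calls suffice for their bilinear subproblems [Kar.1]. For a finite maximum, however, each such call returns a weighted sum of *all* the gradients.

We replace $[0,1]$ by $l$ copies of $[0,1]^d$ and prove three results.

**(a)** For a modified ε-active barrier method, the conclusion of Theorem 3.4 of [Hig.1] holds in every run, for every $d$, assuming only that $\phi$ and $\nabla_x\phi$ are continuous (Theorem 3.2). The parameter ε always tends to zero. Convergence under such hypotheses is known for other methods [Pol.1]; our point is that it can be combined with (b).

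**(b)** Suppose in addition that $\nabla_x\phi$ is $L$-Lipschitz in $x$, that $\phi$ is $M$-Lipschitz in $t$, and that $\psi(x_0)-\inf\psi\le\Delta$. Let

$$K(\delta)\triangleq\max\Big\{l^{1/3},\ \big[\,l\,(LM/\delta^2)^d\,\big]^{1/(2d+3)}\Big\}.\tag{1.2}$$

If $K(\delta)\le\sqrt{L\Delta}/\delta$, as is true for all small δ, then the method finds a δ-stationary point with probability at least 14/15 using $O(L\Delta K(\delta)^2/\delta^2)$ gradient evaluations and sweeps (Theorem 3.4).

**(c)** If also $K(\delta)$ exceeds an absolute constant, then in sufficiently high dimension every randomized algorithm needs $\Omega(L\Delta K(\delta)^2/\delta^2)$ gradient evaluations, whatever finite number of sweeps it is allowed (Theorem 4.4).

In this range, with $L,M,\Delta$ fixed, the optimal gradient counts are therefore as follows.

| Index set | Earlier upper bound | Optimal order |
|---|---|---|
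| $[0,1]$ | $\delta^{-4}$ | $\delta^{-14/5}$ |
| $[0,1]^d$, $d\ge1$ | $\delta^{-4}$ | $\delta^{-4+6/(2d+3)}$ |
| $l$ points | $l\,\delta^{-2}$ | $l^{2/3}\delta^{-2}$ |

The method applies the barrier of [Hig.1] to a model built from current values and a table of old gradients. The barrier multipliers form a probability distribution on the ε-active indices, and only one gradient, drawn from this distribution, is evaluated.

Several ingredients are borrowed. Correcting stored gradients by a sampled difference is the variance reduction device of [Joh.1], used for matrix games in [Car.1]. Sampling components inside a small ball is used for convex finite maxima in [Car.3, Asi.1], and periodic recomputation of expensive derivatives appears in [Doi.1]. Our lower bound uses the random rotation and radial truncation of [Car.2], and smooth selector functions like those of [Arj.1]. Block constructions for weakly convex functions appear in [Li.1].

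Section 2 states the algorithm. Section 3 proves (a) and (b), Section 4 proves (c), and Section 5 concludes.

## 2. THE ALGORITHM

Let $l\ge1$ and $d\ge0$ be integers, and let $T\triangleq\{1,\dots,l\}\times[0,1]^d$. We consider

$$\mathbf{MMP}:\quad\min_{x\in\mathbb R^n}\psi(x),\qquad\psi(x)\triangleq\max_{t\in T}\phi(x,t).\tag{2.1}$$

The problem of [Hig.1] is the case $d=1$, and $d=0$ gives finite minimax problems. Unmarked norms are Euclidean, and $\partial\psi$ is the Clarke generalized gradient [Cla.1].

**Assumption 2.1:** The functions $\phi$ and $\nabla_x\phi$ are continuous on $\mathbb R^n\times T$. ■

The next assumption is needed only for counting evaluations.

**Assumption 2.2:** There are $L,M,\Delta>0$ such that

(i) $\nabla_x\phi(\cdot,t)$ is $L$-Lipschitz for each $t$;

(ii) $|\phi(x,t)-\phi(x,t')|\le M\|t-t'\|_\infty$ for all $x$, whenever $t,t'$ lie in the same cube;

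(iii) the initial point satisfies $\psi(x_0)-\inf\psi\le\Delta$. ■

We measure stationarity by the compact convex set used in [Hig.1, Pol.1],

$$\bar G\psi(x)\triangleq\operatorname{co}\{(\psi(x)-\phi(x,t),\ \nabla_x\phi(x,t))\mid t\in T\}.\tag{2.2}$$

We call $x$ **δ-stationary** if some $(\xi^0,\xi)\in\bar G\psi(x)$ satisfies $\xi^0\le\delta^2/L$ and $\|\xi\|\le\delta$. The next lemma shows that the Moreau envelope gradient $2L(x-x')$, the measure used in [Dav.1, Jin.1], then has norm at most $6\delta$.

**Lemma 2.1:** Suppose that Assumptions 2.1 and 2.2 hold, and let $x'$ minimize the strongly convex function $\psi(\cdot)+L\|\cdot-x\|^2$. Then $2L(x-x')\in\partial\psi(x')$. If $x$ is δ-stationary, then $\|x-x'\|\le3\delta/L$.

**Proof:** The inclusion is the optimality condition. Let $s=\|x-x'\|$. Taking convex combinations of the quadratic lower bounds for the functions $\phi(\cdot,t)$ gives
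$$\psi(x')\ge\psi(x)-\xi^0+\langle\xi,x'-x\rangle-Ls^2/2.$$
Hence $Ls^2\le\psi(x)-\psi(x')\le\delta^2/L+\delta s+Ls^2/2$, so $s\le(1+\sqrt3)\delta/L$. ■

For each $\varepsilon>0$, let $\tau_\varepsilon:[0,\infty)\to[0,\infty)$ be continuously differentiable, non-decreasing, zero exactly at $0$, and constant on $[\varepsilon,\infty)$. An example, from [Hig.1], is $\tau_\varepsilon(s)=\frac\varepsilon3[1-(1-s/\varepsilon)_+^3]$.

**Algorithm 2.1.**

*Data:* $x_0\in\mathbb R^n$, $r_0>0$, $\Lambda>0$, and positive integers $k_m,q_m$ with $2^{-m}k_m\to0$ and $q_m\to\infty$.

*Step 0:* Set $i=m=0$.

*Step 1:* Set $r_m=2^{-m}r_0$. Divide each cube of $T$ into $q_m^d$ equal closed subcubes. Call the resulting $lq_m^d$ sets $T_j$, and their centers $c_j$.

*Step 2 (Epoch $m$):* For $s=0,\dots,4^m-1$:

- If $k_m$ divides $s$, recompute the table $g_j=\nabla_x\phi(x_i,c_j)$ for all $j$.
- Obtain $x_{i+1}$ from Subprocedure 2.2 with $(x,r,k)=(x_i,r_m,k_m)$, and increase $i$ by one.

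*Step 3:* Increase $m$ by one and return to Step 1. ■

**Subprocedure 2.2.**

*Parameters:* $x,r,k$, the sets $T_j$ and the vectors $g_j$.

*Step 0:* Let $B$ be the closed ball with center $x$ and radius $r$. Set $\varepsilon=\Lambda r^2$, $\eta=1/(\Lambda k^2)$ and $z=x$. Perform Steps 1–3 a total of $k^2$ times.

*Step 1:* From a sweep at $z$, obtain a maximizer $t_j$ of $\phi(z,\cdot)$ on each $T_j$. Define $a_j(w)\triangleq\phi(z,t_j)+\langle g_j,w-z\rangle$.

*Step 2:* On the set $\{(y,\alpha)\mid y\in B,\ \alpha>\max_ja_j(y)\}$, approximately minimize the barrier function

$$p_\varepsilon(y,\alpha)\triangleq\alpha+\frac{\|y-z\|^2}{2\eta}+\sum_j\frac1{\tau_\varepsilon(\alpha-a_j(y))}.\tag{2.3}$$

Accept any pair for which the numbers $\rho_j\triangleq(\tau_\varepsilon'/\tau_\varepsilon^2)(\alpha-a_j(y))$ are not all zero and the weights $\mu_j\triangleq\rho_j/\sum_{j'}\rho_{j'}$ satisfy

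$$\max_{w\in B}\Big\langle\sum_j\mu_jg_j+\frac{y-z}{\eta},\ y-w\Big\rangle\le\varepsilon.\tag{2.4}$$

*Step 3:* Compute $\psi(y)$. Draw one index $j$ with probability $\mu_j$, evaluate $e_j\triangleq\nabla_x\phi(z,t_j)-g_j$, and replace $z$ by $z^+\triangleq\operatorname{proj}_B(y-\eta e_j)$.

*Step 4:* Among $x$ and the $k^2$ points $y$, return one of least cost. ■

One call uses $k^2$ gradient evaluations and $2k^2$ sweeps. Step 2 uses neither, and it is well defined by the following result.

**Proposition 2.2:** The function (2.3) has compact sublevel sets. Each of its constrained stationary points has a relative neighborhood in which every pair is accepted.

**Proof:** The ball $B$ is compact, and $p_\varepsilon\to\infty$ when $\alpha\to\infty$ or $\alpha-\max_ja_j(y)\to0$. At a stationary point, $\partial_\alpha p_\varepsilon=1-\sum_j\rho_j=0$. The first vector in (2.4) is then $\nabla_yp_\varepsilon$, so the left side of (2.4) is zero. The claim follows by continuity. ■

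Thus any descent method whose accumulation points are stationary completes Step 2 in finitely many iterations. We make two remarks.

(i) The integral in [Hig.1] need not be a barrier under Assumption 2.1 alone: for $\phi(x,t)=x-\sqrt t$, it stays bounded as $\alpha\downarrow\psi(x)$. The finite sum (2.3) avoids this difficulty.

(ii) Like the algorithm of [Hig.1], ours is conceptual, in that it assumes exact sweeps and exact maxima over $t$. Our counts do not include arithmetic on the stored model.

## 3. PROOF OF CONVERGENCE

Both theorems of this section rest on one lemma. Its first estimate holds for every outcome of the random draws.

**Lemma 3.1:** Suppose that Assumption 2.1 holds, and that in a call of Subprocedure 2.2,

$$\|\nabla_x\phi(w,t)-g_j\|\le\sigma\quad\text{for all }j,\ w\in B,\ t\in T_j.\tag{3.1}$$

Then the returned point $x^+$ satisfies

$$\psi(x^+)\le\min_B\psi+\tfrac52\Lambda r^2+6\sigma r.\tag{3.2}$$

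If Assumption 2.2(i) also holds, then

$$\mathbb E\,\psi(x^+)\le\min_B\psi+\big(\tfrac52\Lambda+2L\big)r^2+\frac{5\sigma^2}{2\Lambda k^2}.\tag{3.3}$$

**Proof:** Let $w$ minimize ψ on $B$. Consider one pass through Steps 1–3, and let $s=\|y-z\|$. By (3.1) and the choice of the $t_j$,
$$|\psi(v)-\max_ja_j(v)|\le\sigma\|v-z\|\quad\text{for }v\in B.$$
If $\mu_j>0$, then $\alpha-a_j(y)<\varepsilon$. Hence $\psi(y)\le\sum_j\mu_ja_j(y)+\varepsilon+\sigma s$. Combining this with (2.4) gives

$$\psi(y)\le\sum_j\mu_ja_j(w)+2\varepsilon+\sigma s+\frac{\|z-w\|^2-\|y-w\|^2-s^2}{2\eta}.\tag{3.4}$$

Distances in $B$ are at most $2r$, and $\|z^+-y\|\le\eta\sigma$. Therefore $\sum_j\mu_ja_j(w)\le\psi(w)+2\sigma r$ and $\|z^+-w\|^2\le\|y-w\|^2+4r\eta\sigma$. It follows that
$$\psi(y)\le\psi(w)+2\varepsilon+6\sigma r+\frac{\|z-w\|^2-\|z^+-w\|^2}{2\eta}.$$
Average over the $k^2$ passes. The last terms telescope and contribute at most $r^2/(2\eta k^2)=\Lambda r^2/2$. This proves (3.2).

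For (3.3), define $e_j$ for all $j$ as in Step 3, and let $\bar e=\sum_j\mu_je_j$. Assumption 2.2(i) gives
$$\sum_j\mu_ja_j(w)\le\psi(w)+2Lr^2-\langle\bar e,w-z\rangle.$$
Since projection is nonexpansive, expectation over the current draw gives
$$\mathbb E\|z^+-w\|^2\le\|y-w\|^2-2\eta\langle\bar e,y-w\rangle+\eta^2\sigma^2.$$
Insert both inequalities in (3.4). The terms containing $\bar e$ add up to $-\langle\bar e,y-z\rangle\le\sigma s$. Since $2\sigma s-s^2/(2\eta)\le2\eta\sigma^2$, we obtain
$$\psi(y)\le\psi(w)+2\varepsilon+2Lr^2+\tfrac52\eta\sigma^2+\frac{\|z-w\|^2-\mathbb E\|z^+-w\|^2}{2\eta}.$$
Taking full expectations and averaging proves (3.3). ■

A table is used for at most $k_m$ iterations, each of which moves by at most $r_m$. Hence, if $\bar x$ is the point at which the current table was computed,

$$\|w-\bar x\|\le k_mr_m\quad\text{for all }w\in B.\tag{3.5}$$

**Theorem 3.2:** Under Assumption 2.1, in every run of Algorithm 2.1, each accumulation point $\hat x$ of $\{x_i\}$ satisfies $0\in\partial\psi(\hat x)$.

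**Proof:** Let $r(i)$ be the radius used at iteration $i$. Then $r(i)\to0$ and $\sum_ir(i)=\infty$. The costs $\psi(x_i)$ are non-increasing, so they converge to $\psi(\hat x)$.

Suppose that $0\notin\partial\psi(\hat x)$. The Clarke directional derivative at $\hat x$ is then negative in some unit direction $h$. Thus there are $\gamma,\rho>0$ such that $\psi(x+rh)\le\psi(x)-2\gamma r$ whenever $\|x-\hat x\|\le\rho$ and $0<r\le\rho$.

Let $I=\{i\mid\|x_i-\hat x\|\le\rho\}$. We have $k_mr_m\to0$ and $q_m\to\infty$, and $\nabla_x\phi$ is uniformly continuous on compact sets. By (3.5), condition (3.1) therefore holds along $I$ with $\sigma\to0$. Now (3.2) gives $\psi(x_{i+1})\le\psi(x_i)-\gamma r(i)$ for all large $i\in I$. Consequently $\sum_{i\in I}r(i)<\infty$.

Choose $i_0$ such that $\|x_{i_0}-\hat x\|<\rho/2$ and $\sum_{i\in I,\,i\ge i_0}r(i)<\rho/2$. Since $\|x_{i+1}-x_i\|\le r(i)$, induction shows that every $i\ge i_0$ belongs to $I$. This contradicts $\sum_ir(i)=\infty$. ■

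Assumption 2.2 prescribes no modulus of continuity for the gradient in $t$, but it implies one.

**Lemma 3.3:** Under Assumption 2.2, if $t,t'$ lie in the same cube, then
$$\|\nabla_x\phi(x,t)-\nabla_x\phi(x,t')\|\le2\sqrt{LM\|t-t'\|_\infty}.$$

**Proof:** The function $f=\phi(\cdot,t)-\phi(\cdot,t')$ has a $2L$-Lipschitz gradient, and $|f|\le M\|t-t'\|_\infty$. For a unit vector $h$ and $s>0$,
$$2s\langle\nabla f(x),h\rangle\le f(x+sh)-f(x-sh)+2Ls^2\le2M\|t-t'\|_\infty+2Ls^2.$$
Divide by $2s$ and minimize over $s$. ■

**Theorem 3.4:** Suppose that Assumptions 2.1 and 2.2 hold, and run Algorithm 2.1 with

$$\Lambda=L,\qquad r_0=\sqrt{\Delta/L},\qquad k_m=\lceil K(Lr_m/2)\rceil,\qquad q_m=\Big\lceil\frac{2M}{Lk_m^2r_m^2}\Big\rceil.\tag{3.6}$$

Let $\delta>0$ satisfy $K(\delta)\le\sqrt{L\Delta}/\delta$, and let $m$ be the first epoch with $r_m\le\delta/(30L)$. Choose uniformly one of the $4^m$ iterates from which the subprocedure is called in that epoch. This point is δ-stationary with probability at least $14/15$. The numbers of gradient evaluations and of sweeps, up to the end of that epoch, are at most
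$$C\,\frac{L\Delta}{\delta^2}\,K(\delta)^2,$$
where $C$ is an absolute constant.

**Proof:** Since $2d/(2d+3)<1$, we have $k_mr_m\to0$ and $q_m\to\infty$. Thus (3.6) is admissible.

Write $r,k,q$ for the parameters of epoch $m$. Points of $T_j$ are within $1/(2q)$ of $c_j$ in the maximum norm. By (3.5) and Lemma 3.3, condition (3.1) holds with
$$\sigma=Lkr+\sqrt{2LM/q}\le2Lkr.$$
The terms added to $\min_B\psi$ in (3.3) therefore total at most $\frac{29}2Lr^2$.

By Assumption 2.2(i) and the minimax theorem,
$$\min_B\psi\le\psi(x_i)-\min_{(\xi^0,\xi)\in\bar G\psi(x_i)}(\xi^0+r\|\xi\|)+\tfrac12Lr^2.$$
If $x_i$ is not δ-stationary, the minimum on the right is at least $\min\{\delta^2/L,r\delta\}=r\delta$. The conditional expected decrease in cost is then at least $r\delta-15Lr^2\ge r\delta/2$. The cost never increases, and its total decrease is at most Δ. So the expected fraction of iterates in the epoch which are not δ-stationary is at most
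$$\frac{2\Delta}{4^mr\delta}=\frac{2Lr}\delta\le\frac1{15}.$$

It remains to count. In any epoch, with its own parameters $r,k,q$, we have $q\le\max\{1,4M/(Lk^2r^2)\}$. By (1.2) and (3.6), the table has $lq^d\le k^3$ entries. Since the $k_{m'}$ are non-decreasing, epoch $m'\le m$ uses at most
$$4^{m'}k_{m'}^2+(4^{m'}/k_{m'}+1)k_{m'}^3\le2\cdot4^{m'}k_m^2+k_m^3$$
gradients.

Because $K(\delta)\ge1$, we have $\delta\le Lr_0$. Hence $m\ge1$ and
$$30\sqrt{L\Delta}/\delta\le2^m<60\sqrt{L\Delta}/\delta.$$
Also $K(\theta\delta)\le K(\delta)/\theta$ for $0<\theta\le1$, so $k_m\le121K(\delta)\le5\cdot2^m$. Using $m+1\le2^m$, the total is at most $8\cdot4^mk_m^2$ gradients. There are at most $3\cdot4^mk_m^2$ sweeps. The stated bound follows. ■

The parameters (3.6) do not depend on δ. A single run therefore satisfies Theorem 3.2 and the bound of Theorem 3.4 at each sufficiently small accuracy.

## 4. A LOWER BOUND

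In this section, an *algorithm* is any measurable, possibly randomized rule which adaptively requests sweeps and gradients at arbitrary points and then outputs a point. We first construct a normalized problem. The symbols $C,C_1,C_2,\dots$ denote absolute constants, and the local notation of Sections 2 and 3 is no longer in force.

Fix integers $k\ge2$ and $R\ge1$. The problem has $R$ *rounds*. Round $m$ consists of $k$ *blocks* $y_{mi}=(y_{mij})_j\in\mathbb R^{k^2}$ and one scalar $z_m$. There are $N\triangleq R(k^3+1)$ variables in all. The same $k^3$ component functions serve in every round, and the variables $z_m$ switch them from one round to the next.

Fix the following $C^\infty$ functions on $\mathbb R$.

- χ is non-decreasing, equals $0$ on $(-\infty,1]$, and equals $1$ on $[2,\infty)$.
- $\Gamma(s)\triangleq1-\chi(10s)$. Thus $\Gamma(0)=1$, and $\Gamma(s)=0$ for $s\ge1/5$.
- ω is odd, satisfies $0\le\omega'\le1$, is the identity on $[-2,2]$, and is constant on $[3,\infty)$.
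- $h(s)\triangleq k\,\omega(s/k)$. Thus $h$ is the identity on $[-2k,2k]$, $|h|\le3k$, $0\le h'\le1$ and $|h''|\le C/k$.

The progress of a block is measured by

$$U_{mi}\triangleq\frac1k\sum_jy_{mij}-\frac{\|y_{mi}\|^2}{16}.\tag{4.1}$$

Its gradient has entries $1/k-y_{mij}/8$, so

$$\|\nabla U_{mi}\|^2=1-\tfrac14U_{mi},\qquad\langle y_{mi},\nabla U_{mi}\rangle=U_{mi}-\tfrac1{16}\|y_{mi}\|^2.\tag{4.2}$$

In particular, $U_{mi}\le4$. Let $a_{mi}=\chi(U_{mi})$ and $b_m=\chi(z_m/k)$, with $a_{m,k+1}=0$ and $b_0=1$. For $1\le i\le k+1$ and $1\le m\le R$, define the selectors

$$s_{mi}\triangleq\Gamma\Big(\sum_{i'<i}(1-a_{mi'})^2+a_{mi}^2\Big),\qquad w_m\triangleq\Gamma\Big((1-b_{m-1})^2+\sum_{m'\ge m}b_{m'}^2\Big).\tag{4.3}$$

If $m<m'$, the arguments of Γ in $w_m$ and $w_{m'}$ contain $b_{m'-1}^2$ and $(1-b_{m'-1})^2$ respectively. One of these is at least $1/4$. Hence near any point, all but at most one of the $w_m$ vanish identically.

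Choose $C_1$ such that $|\partial s_{mi'}/\partial U_{mi}|\le C_1$ and $|\partial w_{m'}/\partial z_m|\le C_1/k$. Set $A=20C_1+6$ and
$$P(s)\triangleq\int_0^s\chi(2v)(A+h(v))\,dv.$$
For $1\le i\le k$ and $1\le j\le k^2$, define

$$F\triangleq-\sum_{m=1}^R\Big[\sum_{i'=1}^kP(U_{mi'})+P(z_m)+4s_{m,k+1}\arctan z_m\Big],\tag{4.4}$$

$$E_{ij}\triangleq4\sum_{m=1}^Rw_m\,[\,3s_{mi}-k\,h(y_{mij})\,].\tag{4.5}$$

These functions have bounded gradients, as the estimates in Lemma 4.1 below show. Choose $D=D(k,R)$ such that $\|\nabla F\|+\max_{i,j}\|\nabla E_{ij}\|\le D-1$ everywhere. Define $\Pi(x)\triangleq D\,\omega(\|x\|/D)\,x/\|x\|$, with $\Pi(0)=0$. This map is 1-Lipschitz and is the identity for $\|x\|\le2D$. Its values have norm at most $\min\{\|x\|,3D\}$, and its second derivative has norm at most $C/D$.

Let $V$ be an $n\times N$ matrix with orthonormal columns. Evaluate $F$ and $E_{ij}$ at $(y,z)=V^T\Pi(x)$, and set

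$$f_{ij}^\theta(x)\triangleq\tfrac12\|x\|^2+F+\theta E_{ij}\quad(0\le\theta\le1),\qquad f(x)\triangleq\max_{i,j,\theta}f_{ij}^\theta(x).\tag{4.6}$$

**Lemma 4.1:** There are absolute constants $C_2,C_3\ge1$ such that every $\nabla f_{ij}^\theta$ is $C_2$-Lipschitz and $f(0)-\inf f\le C_3Rk$. Moreover, $|E_{ij}|\le15k^2$.

**Proof:** The functions $a_{mi}$ and $P(U_{mi})$ vanish unless $U_{mi}>1/2$, and there $\|\nabla U_{mi}\|\le1$ and $U_{mi}\le4$. So their values, gradients and Hessians are bounded by $C$.

The argument of Γ in $s_{mi}$ is a sum of squares of functions of separate blocks. Its Hessian is block diagonal and bounded by $C$. Its gradient is bounded by $C$ times its square root. Since Γ vanishes beyond $1/5$, the gradient and Hessian of $s_{mi}$ are bounded by $C$. The same argument gives $\|\nabla w_m\|\le C/k$ and $\|\nabla^2w_m\|\le C/k^2$.

We have $0\le P'\le A+3k$ and $|P''|\le C$. Since different blocks and different rounds use separate variables, $\|\nabla^2F\|\le C$. The bracket in (4.5) has absolute value at most $3+3k^2$, gradient at most $Ck$, and Hessian at most $C$. Locally only one summand is present. Hence $|E_{ij}|\le15k^2$, $\|\nabla E_{ij}\|\le Ck$ and $\|\nabla^2E_{ij}\|\le C$. Composition with $V^T\Pi$ adds at most $D\cdot C/D$ to the Hessian bound.

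Finally, the derivative of $s^2/2-P(s)$ is at least $-A$ for $s\ge0$, and is nonnegative for $s\ge3k+A$. For $s\le0$ we have $P(s)=0$. Thus $s^2/2-P(s)\ge-A(3k+A)$. Since $\|x\|\ge\|z\|$, we get $f\ge\frac12\|z\|^2+F\ge-CRk$, while $f(0)=12$. ■

The next lemma shows that the last round cannot be avoided.

**Lemma 4.2:** If $(y,z)=V^T\Pi(x)$ has $z_R<1$, then every element of $\partial f(x)$ has norm at least $1$.

**Proof:** For $\|x\|\ge2D$, this follows from the choice of $D$. Otherwise, suppose that some element has norm less than $1$. Multiplying it by $V^T$ gives

$$\xi=(y,z)+\nabla F+\sum_{i,j}\lambda_{ij}\nabla E_{ij},\qquad\|\xi\|<1.$$

Here $\lambda_{ij}\ge0$ and $\sum\lambda_{ij}\le1$, and the sum equals $1$ if $\max E_{ij}>0$. Moreover, $\lambda_{ij}>0$ only if $E_{ij}$ is maximal and nonnegative.

*(a) The block equations.* Let $\nu_{mij}=4k\lambda_{ij}w_mh'(y_{mij})\ge0$. Then

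$$\xi_{mi}=y_{mi}-\beta_{mi}\nabla U_{mi}-\nu_{mi},\tag{4.7}$$

where
$$\beta_{mi}=P'(U_{mi})+4\arctan z_m\,\frac{\partial s_{m,k+1}}{\partial U_{mi}}-12w_m\sum_{i',j}\lambda_{i'j}\frac{\partial s_{mi'}}{\partial U_{mi}}.$$
The last two terms vanish unless $1<U_{mi}<2$, and their total magnitude is at most $20C_1$. Hence $\beta_{mi}\ge0$ always, and $\beta_{mi}\ge6$ when $1\le U_{mi}\le2$. In coordinates,

$$\xi_{mij}=(1+\beta_{mi}/8)\,y_{mij}-\beta_{mi}/k-\nu_{mij}.\tag{4.8}$$

It follows that every $y_{mij}>-1$. If $\lambda_{ij}w_m>0$, then $E_{ij}\ge0$ gives $h(y_{mij})\le3/k$, and therefore

$$-1<y_{mij}\le3/k,\qquad h(y_{mij})=y_{mij},\qquad\nu_{mij}=4k\lambda_{ij}w_m.\tag{4.9}$$

Consequently $\langle\nu_{mi},\nabla U_{mi}\rangle\ge0$ and $\langle\nu_{mi},y_{mi}\rangle\le12$.

*(b) No $U_{mi}$ lies in $[1,2]$.* Otherwise (4.2) and (4.7) give $\|\nabla U_{mi}\|\le1$ and
$$\langle\xi_{mi},\nabla U_{mi}\rangle\le U_{mi}-\beta_{mi}(1-U_{mi}/4)\le-1,$$
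contradicting $\|\xi\|<1$. Thus every $a_{mi}$ is $0$ or $1$.

*(c) No $z_m$ lies in $[1,2k]$.* The $z_m$-component of ξ equals

$$z_m-P'(z_m)-\frac{4s_{m,k+1}}{1+z_m^2}+\sum_{i,j}\lambda_{ij}\frac{\partial E_{ij}}{\partial z_m}.\tag{4.10}$$

A nonnegative function has zero gradient wherever it vanishes. So only the positive $w_{m'}$, if there is one, contributes to the last sum. By (4.9), that sum has magnitude at most $4(C_1/k)(3+k)\le10C_1$. On $[1,2k]$ we have $P'(z_m)=A+z_m$, so (4.10) would be at most $-6$. Thus every $b_m$ is locally constant and equals $0$ or $1$, and the last sum in (4.10) vanishes.

*(d) The current block.* Let $m-1$ be the largest index with $b_{m-1}=1$. Since $z_R<1$, we have $m\le R$. Moreover, $w_m=1$ and $z_m<1$.

If $a_{mi}=1$ for all $i\le k$, then $s_{m,k+1}=1$. Then (4.10) is at most $z_m-4/(1+z_m^2)\le-1$, which is impossible. So there is a first $i^*\le k$ with $a_{mi^*}=0$. We have $s_{mi^*}=1$, and $s_{mi}=0$ for $i\ne i^*$.

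Write $y_*=y_{mi^*}$ and $U_*=U_{mi^*}<1$. If $\|y_*\|\ge4$, then $\langle y_*,\nabla U_*\rangle<0$, and (4.7) gives
$$\langle\xi_{mi^*},y_*\rangle\ge\|y_*\|^2-12\ge\|y_*\|,$$
which is again impossible. Therefore

$$\|y_*\|<4,\qquad\frac1k\sum_jy_{mi^*j}<2,\qquad\|\nabla U_*\|\le\frac32.\tag{4.11}$$

*(e) The multipliers concentrate on this block.* Let $H=\frac14\max E_{ij}$. We have $h(s)\le s$ for $s>-1$. Averaging $E_{i^*j}/4$ over $j$ and using (4.11) gives $H>1$. Hence $\sum\lambda_{ij}=1$.

If $i\ne i^*$ and $\lambda_{ij}>0$, then $y_{mij}=-H/k$. By (4.8), $\xi_{mij}\le-H/k-4k\lambda_{ij}$, so $\xi_{mij}^2\ge16\lambda_{ij}$. Since $\|\xi\|<1$, it follows that $\sum_j\lambda_{i^*j}>15/16$.

If $\lambda_{i^*j}>0$, then $y_{mi^*j}=(3-H)/k<2/k$, so the $j$-th entry of $\nabla U_*$ exceeds $3/(4k)$. By (4.2), (4.7) and (4.9),
$$\langle\xi_{mi^*},\nabla U_*\rangle\le U_*-3\sum_j\lambda_{i^*j}<1-\frac{45}{16}<-\frac32.$$
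This contradicts (4.11) and $\|\xi\|<1$. ■

We now show that passing a round takes many gradients, however many values are inspected.

**Lemma 4.3:** Fix an integer $Q$, let $n$ be sufficiently large in terms of $k,R,Q$, and let $V$ be uniformly distributed. Consider an algorithm which makes at most $Q$ calls. Each call returns either all the values $f_{ij}^\theta(x)$ at one point, or one gradient $\nabla f_{ij}^\theta(x)$. If at most $Rk^3/16$ calls are gradient calls, then with probability at least $9/10$ the output satisfies $z_R\le1/4$.

**Proof:** Fix the algorithm's random seed, and treat its output as one more value call. We give the algorithm additional information. At each call we first supply $(y,z)=V^T\Pi(x)$. At a gradient call we then *disclose* the columns of $V$ which correspond to nonzero entries of $\nabla(F+\theta E_{ij})(y,z)$. These data determine the true answers.

*(a) Undisclosed coordinates stay small.* Let $S$ be the span of the points $\Pi(x)$ queried so far and of the disclosed columns. Let
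$$Z\triangleq\sum_{v\text{ undisclosed}}\|\operatorname{proj}_Sv\|^2=\sum_{\text{all columns }v}\|\operatorname{proj}_Sv\|^2-\#\{\text{disclosed columns}\}.$$
Adjoining a unit vector $e\perp S$ to $S$ increases the sum over all columns by $\|V^Te\|^2\le1$. Hence disclosing a column never increases $Z$.

A query adjoins at most one such vector $e$, which is determined by the previous answers. Those answers are unchanged if $V$ is replaced by $OV$, where $O$ is orthogonal and fixes $S$ pointwise. The conditional law of $V$ is therefore invariant under these maps. So the conditional expectation of $\|V^Te\|^2$ is the same for all unit vectors $e\perp S$. Summing over an orthonormal basis of $S^\perp$ bounds it by $N/(n-\dim S)$.

The increases of $Z$ thus have expected total at most $(Q+1)N/(n-Q-N)$. For large $n$, Markov's inequality shows that, with probability at least $9/10$, $Z\le(12D)^{-2}$ throughout. We work on this event. At each call, before its disclosures, the undisclosed coordinates of $(y,z)$ then have joint Euclidean norm at most $3D\sqrt Z\le1/4$.

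*(b) Counting disclosures.* By (4.3)–(4.5), a column can be disclosed only in the following ways.

1. It belongs to a block with $U_{mi}>1/2$.
2. It corresponds to $z_m$, and either $z_m>1/2$, or $U_{mi}>1$ for all $i\le k$.
3. It corresponds to $y_{mij}$, where $(i,j)$ is the requested index and $w_m>0$.

A gradient call makes at most one disclosure of type 3. If at most $k^2/16$ columns of a block have been disclosed, the Cauchy–Schwarz inequality gives
$$U_{mi}\le\tfrac14\|y_{mi}\|+\tfrac14-\tfrac1{16}\|y_{mi}\|^2\le\tfrac12.$$
Hence, before the first call with $U_{mi}>1/2$, more than $k^2/16$ columns of that block have been disclosed, all by type 3.

Suppose that the column of $z_m$ is disclosed at some time. At the first such call $z_m\le1/4$, so all blocks of round $m$ have $U_{mi}>1$. Round $m$ has therefore received more than $k^3/16$ disclosures of type 3. If $m\ge2$, each of these required $w_m>0$, and hence $z_{m-1}>k$. So the column of $z_{m-1}$ has also been disclosed.

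If the output has $z_R>1/4$, then the column of $z_R$ has been disclosed. By downward induction there were more than $Rk^3/16$ gradient calls, a contradiction. ■

**Theorem 4.4:** There are absolute constants $c,K_0>0$ with the following property. Let $l\ge1$, $d\ge0$ and $L,M,\Delta,\delta>0$ satisfy $K_0\le K(\delta)\le\sqrt{L\Delta}/\delta$. Fix any finite bound on the number of sweeps, and let $n$ be sufficiently large. Suppose that an algorithm respects this bound and uses at most
$$c\,\frac{L\Delta}{\delta^2}\,K(\delta)^2$$
gradient evaluations. Then there is an instance of MMP, satisfying Assumptions 2.1 and 2.2 with $x_0=0$, on which its output $x$ is δ-stationary with probability at most $1/10$. The same holds for the weaker requirement $\|2L(x-x')\|\le6\delta$, with $x'$ as in Lemma 2.1.

**Proof:** Write $K=K(\delta)$. Let $c_1\le1/2$ be a small absolute constant, let $K_0=2/c_1$, and set
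$$k=\lfloor c_1K\rfloor,\qquad b=\frac{7C_2\delta}L,\qquad a=7\delta b,\qquad R=\Big\lfloor\frac\Delta{aC_3k}\Big\rfloor.$$
Then $k\ge2$. Since $L\Delta/\delta^2\ge K^2$, we have $R\ge1$ when $c_1$ is small. Consequently $Rk^3/16\ge cL\Delta K^2/\delta^2$ for an absolute $c>0$.

We assign to each $t\in T$ a pair $(i,j)$ and a weight $\theta\in[0,1]$, independently of $V$, and define
$$\phi(x,t)\triangleq a\,f_{ij}^\theta(x/b).$$

If $k^3<l$, give each pair its own cube, with $\theta\equiv1$, and let $\theta\equiv0$ on the remaining cubes. Then Assumption 2.2(ii) holds trivially.

If $k^3\ge l$, then $K>l^{1/3}$. So $d\ge1$, and $K$ equals the second term in (1.2). Let $q=\lceil(k^3/l)^{1/d}\rceil\le2(k^3/l)^{1/d}$. Divide each cube into $q^d$ equal subcubes, and give each pair its own subcube. On an assigned subcube with center $t_0$, let $\theta(t)=1-2q\|t-t_0\|_\infty$. Elsewhere let $\theta=0$. The weight vanishes on all subcube boundaries, and $f_{ij}^0$ does not depend on $(i,j)$. Hence $\phi$ and $\nabla_x\phi$ are continuous. By Lemma 4.1, the Lipschitz constant of $\phi(x,\cdot)$ is at most
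$$30aqk^2\le60a\,(k^{2d+3}/l)^{1/d}\le60a\,c_1^2LM/\delta^2=2940\,C_2c_1^2M.$$
This is at most $M$ when $c_1$ is small.

In both cases $\psi(x)=af(x/b)$. The gradients have Lipschitz constant $aC_2/b^2=L$, and $\psi(0)-\inf\psi\le aC_3Rk\le\Delta$. Thus Assumptions 2.1 and 2.2 hold for every $V$.

Choose $V$ uniformly. By Lemma 4.3, with probability at least $9/10$ the point $x/b$ has $z_R\le1/4$. Suppose that, in this event, $\|2L(x-x')\|\le6\delta$. Then $\|x-x'\|/b<1/2$. Since $V^T\Pi$ is 1-Lipschitz, $x'/b$ has $z_R<1$. By Lemma 4.2, every element of $\partial\psi(x')$ has norm at least $a/b=7\delta$. This contradicts $2L(x-x')\in\partial\psi(x')$.

The probability of meeting the weaker requirement, averaged over $V$, is therefore at most $1/10$. So it is at most $1/10$ for some $V$. By Lemma 2.1, the same bound holds for δ-stationarity. ■

The dimension must be allowed to grow with the number of sweeps, since in fixed dimension gradients can be approximated by finite differences.

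## 5. CONCLUSION

Using the ε-active barrier multipliers as sampling probabilities gives a method which retains the convergence property proved in [Hig.1], without any Lipschitz hypothesis. Under Assumption 2.2 and at small δ, it needs $O(\delta^{-14/5})$ gradients when the index set is an interval, and $O(l^{2/3}\delta^{-2})$ for $l$ functions. In high dimension, and in the parameter range of Theorem 4.4, these counts are optimal up to absolute constants.

The optimality concerns gradient evaluations only. Linearization methods use fewer sweeps, and we have not determined how few sweeps are compatible with the optimal gradient count. We have also not determined the best deterministic count, nor tested the method numerically.

## 6. REFERENCES

[Arj.1] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro and B. Woodworth, "Lower Bounds for Non-Convex Stochastic Optimization", *Mathematical Programming*, Vol. 199, 2023.

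[Asi.1] H. Asi, Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford, "Stochastic Bias-Reduced Gradient Methods", arXiv:2106.09481, 2021.

[Car.1] Y. Carmon, Y. Jin, A. Sidford and K. Tian, "Variance Reduction for Matrix Games", *NeurIPS*, 2019.

[Car.2] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, "Lower Bounds for Finding Stationary Points I", *Mathematical Programming*, Vol. 184, 2020.

[Car.3] Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford, "Thinking Inside the Ball: Near-Optimal Minimization of the Maximal Loss", arXiv:2105.01778, 2021.

[Cla.1] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, 1983.

[Dav.1] D. Davis and D. Drusvyatskiy, "Stochastic Model-Based Minimization of Weakly Convex Functions", *SIAM Journal on Optimization*, Vol. 29, 2019.

[Doi.1] N. Doikov, E. M. Chayti and M. Jaggi, "Second-Order Optimization with Lazy Hessians", *ICML*, 2023.

[Dru.1] D. Drusvyatskiy and C. Paquette, "Efficiency of Minimizing Compositions of Convex Functions and Smooth Maps", *Mathematical Programming*, Vol. 178, 2019.

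[Hig.1] J. E. Higgins and E. Polak, "An ε-Active Barrier Function Method for Solving Minimax Problems", University of California, Berkeley, Memo. No. UCB/ERL M89/94, 1989.

[Jin.1] C. Jin, P. Netrapalli and M. I. Jordan, "What is Local Optimality in Nonconvex-Nonconcave Minimax Optimization?", arXiv:1902.00618, 2019.

[Joh.1] R. Johnson and T. Zhang, "Accelerating Stochastic Gradient Descent Using Predictive Variance Reduction", *NIPS*, 2013.

[Kar.1] I. Karmarkar, L. O'Carroll and A. Sidford, "Solving Matrix Games with Near-Optimal Matvec Complexity", arXiv:2601.02347, 2026.

[Kor.1] G. Kornowski and O. Shamir, "The Oracle Complexity of Simplex-based Matrix Games", arXiv:2412.06990.

[Li.1] J. Li and S. Pan, "Optimal Oracle Complexity for Weakly Convex Optimization", arXiv:2608.03246, 2026.

[Liu.1] K. Liu, "Randomized Parallel Complexity of Weakly Convex Optimization", arXiv:2611.07675, 2026.

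[Pan.1] S. Pan, T. Zheng and J. Li, "Optimal Deterministic First-Order Oracle Complexity for Nonconvex-Concave Minimax Optimization", arXiv:2609.14235, 2026.

[Pol.1] E. Polak, "On the Mathematical Foundations of Nondifferentiable Optimization in Engineering Design", *SIAM Review*, Vol. 29, 1987.

[Pol.2] E. Polak, J. E. Higgins and D. Q. Mayne, "A Barrier Function Method for Minimax Problems", *Mathematical Programming*, Vol. 54, 1992.

[The.1] K. K. Thekumparampil, P. Jain, P. Netrapalli and S. Oh, "Efficient Algorithms for Smooth Minimax Optimization", arXiv:1907.01543, 2019.
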